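# N-Learners Problem: Closed Fusion Beyond Voting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Each of $N$ learners holds $m$ independent, noise-free examples of an unknown concept. A fuser sees no examples and must label a query point from what the learners report about it. We may design both the learners and the fuser. How small can $m$ be if the error is to tend to zero as $N$ grows, uniformly over concepts and distributions?

We answer this exactly for unions of $k$ intervals on the line. An unweighted vote needs $m=2k$, the Vapnik-Chervonenkis (VC) dimension. The best fuser needs the least $m$ for which there are more than $k$ binary Lyndon words of length at most $m$. This is $\log_2k+\log_2\log_2k+O(1)$. One bit per learner suffices, and for fixed $k$ the number of learners is polynomial in the inverse error. With one example fewer per learner, every fuser fails.

We also show that such a gain is not available for all classes. On one class of VC dimension at most 11, every fuser has error $\Omega(1/m^2+1/(m\log 2N))$. This order is sharp for fixed VC dimension. The lower bounds for general fusers allow interaction and any finite bound on communication. They assume that random coins are private.

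**Keywords and Phrases:** N-learners problem, closed fusion, active fusion, voting, path signatures, Lyndon words.

## 1. INTRODUCTION

Data are often divided among many sources, each of which knows very little. A sensor may store only a few readings, and a clinic may have seen only a few cases of a disease. When a new case arrives, each source can be asked for an opinion, and the usual practice is to count the opinions. We study how much is lost by counting.

Rao, Oblow, Glover and Liepins [17] formulated the combination of learners as the *N-learners problem*. In their *closed fusion*, the fuser receives the learners' outputs but neither their samples nor their hypotheses. They studied fusers that compare the number of positive outputs with a threshold. Among their directions for further work were *active* fusers, which control the learners, and composite systems that perform tasks beyond the reach of any member. We take up both, with the number $m$ of examples per learner as the scarce resource.

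We obtain two kinds of results.

(a) **Power of closed fusion.** Let $D_m$ be the number of binary Lyndon words of length at most $m$, that is, nonempty words strictly smaller than all their nontrivial rotations. Unions of $k$ intervals can be learned to arbitrarily small error

- by an unweighted vote if and only if $m\ge 2k$ (Theorems 1 and 2);
- by some closed fuser if and only if $D_m>k$ (Theorems 3 and 4).

Since $D_m\sim 2^{m+1}/m$, the choice of fuser changes the required sample per learner exponentially (Table 1). The number of learners is polynomial in the inverse error, with an exponent that depends on $k$. There is no saving in the total number of examples.

(b) **Limits of closed fusion.** There is a class of VC dimension at most 11 on which every closed fuser, passive or active, has error at least
$$\frac{1}{200\,m\min\{m,\lceil\log_2N\rceil+2\}}$$
(Theorem 5). For fixed VC dimension a vote attains this order. Thus, in the worst case over classes of a fixed dimension $d\ge11$, no fuser improves on voting by more than a constant factor.

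The lower bounds in Theorems 4 and 5 hold for every protocol with private coins and a finite bound on the number of bits exchanged.

| Examples per learner | 1 | 2 | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|---|---|
| Vote | 0 | 1 | 1 | 2 | 2 | 5 | 10 |
| Best fuser | 1 | 2 | 4 | 7 | 13 | 225 | 111,012 |

*Table 1. Largest number of intervals learnable to arbitrarily small error.*

A single learner has optimal error of order $d/m$ in VC dimension $d$ [11], and a vote of three consistent learners attains this order [1,18]. The model closest to ours is that of Predd, Kulkarni and Poor [16], in which each agent holds one example and answers a query with one bit. They prove consistency for each fixed distribution, whereas we require uniformity over distributions. Feldman and Ghazi [9] separate statistical queries on $m$ examples from queries on $m+1$ examples. Their classes have a dimension that grows with $m$, and their algorithms must output a whole hypothesis. Theorem 5 uses one class for all $m$ and applies even though the query is known.

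The proofs of (a) use path signatures. The probabilistic interpretation of signatures appears in [6], and their algebraic varieties are studied in [3,7]. Lyons and Xu [13] recover an axis-parallel path with $n$ pieces from $n+1$ levels of its signature. We use about $\log_2n$ levels and recover only the direction at a typical point. The proof of (b) uses a discrete analogue of Uhrig's pulse sequence [21,22]. Our use of Ramsey's theorem to make learners depend only on order follows [2,14].

Section 2 defines the model. Section 3 presents two simple fusers, and Section 4 gives the lower bound for votes. The exact threshold for general fusers is obtained in Section 5. Section 6 treats the worst case.

## 2. N-LEARNERS PROBLEM

A concept is a map $c:X\to\{-1,+1\}$, identified with its positive set. We write the labels as $-$ and $+$, and make the usual measurability assumptions. Fix a class $C$, an unknown target $c\in C$, and an unknown distribution $P$ on $X$. Each of $N$ learners receives its own sample of $m$ points from $P$, labelled by $c$. A query $x$ is also drawn from $P$. All draws are independent.

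In a *closed system*, the fuser and the learners all know $x$, and they write bits on a common board. The board determines who writes next. A bit may depend on $x$, the board, and the writer's own sample and private coins. The fuser has no sample, and it writes the last bit, which is the answer. The number of bits has a finite bound, which may be arbitrarily large but may not depend on $c$, $P$ or $x$. This includes active fusers, and it allows finitely many random bits to be shared through the board.

The system is *passive* if each learner independently forms a hypothesis $h_i:X\to\{-,+\}$ and the answer is a function of $h_1(x),\dots,h_N(x)$. It is a *vote* if, for some integer $r$, the answer is $+$ exactly when at least $r$ outputs are $+$. Different learners may run different algorithms.

The *risk* of a system is the supremum over $c$ and $P$ of the probability that its answer differs from $c(x)$. For a passive system, risk below $\epsilon\delta$ implies the $(\epsilon,\delta)$-condition of [17]. That condition in turn implies risk at most $\epsilon+\delta$.

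Vector distances are in the maximum norm. The following is the usual product property of protocols.

**Lemma 1.** *For every closed system there are an integer $K$, a map $\phi(x,S)\in[0,1]^K$, and a polynomial $\Lambda$ such that, for all $c$, $P$ and $x$,*
$$\mathrm{Prob}[\text{the answer at }x\text{ is }+]=\Lambda(E_S\,\phi(x,S)),$$
*where $S$ is one labelled $m$-sample.*

**Proof:** There are finitely many final boards $\tau$. Given $x$ and the samples, the probability of $\tau$ is a product $\phi_{0,\tau}(x)\prod_i\phi_{i,\tau}(x,S_i)$, with one factor in $[0,1]$ for each writer. The samples are independent, so expectations can be taken factor by factor. Let $\phi$ list all the factors, and sum over the boards with answer $+$. QED

## 3. SIMPLE FUSERS

Let $I_k$, $k\ge1$, be the class of unions of at most $k$ intervals of the real line.

**Example 3.1.** *One interval, one example per learner.* Divide the learners into two equal groups. A learner with a positive example $z$ outputs $[z,\infty)$ in the first group and $(-\infty,z]$ in the second. A learner with a negative example outputs the empty set. The fuser answers $+$ if each group has at least one positive output. It errs only on positive points to the left of all positive examples of the first group, or to the right of all those of the second. Its risk is therefore $O(1/N)$. Theorem 2 shows that no vote achieves this.

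### 3.1 PATTERNS AND SIGNATURES

A *$k$-pattern* is a function $y:(0,1]\to\{-,+\}$ made of $2k+1$ consecutive intervals, called *runs*, of which the $j$th has label $(-1)^j$. Runs are closed on the right and may be empty.

Consider real polynomials in noncommuting letters $e_+,e_-$, with all words longer than $m$ set to zero. Write $\langle g,\alpha\rangle$ for the coefficient in $g$ of the word with sign sequence $\alpha$. If the part of $y$ up to $u$ has runs with lengths $t_1,\dots,t_j$ and labels $b_1,\dots,b_j$, its *signature* is
$$\gamma(u)=\exp(t_1e_{b_1})\cdots\exp(t_je_{b_j}).$$
The part after $u$ has signature $\gamma(u)^{-1}\gamma(1)$. Expanding the product shows that, for a word $\alpha$ of length $j\le m$ and independent uniform variables $U_i$,
$$\langle\gamma(u),\alpha\rangle=\mathrm{Prob}[U_1<\dots<U_j\le u\text{ and }y(U_i)=\alpha_i\text{ for all }i].$$
On a run with label $b$ we have $\gamma'=\gamma e_b$. In particular, each coefficient lies in $[0,1]$ and is 1-Lipschitz in $u$.

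Let $Q$ be the quantile function of $P$ and let $c\in I_k$. Then $y=c\circ Q$ is a $k$-pattern, up to finitely many points. Write the query as $x=Q(U)$ with $U$ uniform, and put $u(x)=P((-\infty,x])$. Then $0\le u(x)-U\le P(\{x\})$, and almost surely $U$ and $u(x)$ lie in the same run.

A learner with examples $z_1,\dots,z_m$ *sees* a word $\alpha$ of length $j$ if $z_1,\dots,z_j$ are increasing and their labels spell $\alpha$. It breaks ties at random. Writing $z_i=Q(U_i)$ gives
$$\mathrm{Prob}[\text{sees }\alpha\text{ and }z_j\le x]=\langle\gamma(u(x)),\alpha\rangle,\qquad \mathrm{Prob}[\text{sees }\alpha]=\langle\gamma(1),\alpha\rangle.\tag{3.1}$$

### 3.2 A VOTE WITH $2k$ EXAMPLES

**Theorem 1.** *If $m\ge2k$, there are votes with arbitrarily small risk on $I_k$.*

**Proof:** For $0\le j\le2k$, let $a_j$ be the coefficient in $\gamma(u(x))$ of the alternating word $+-+\cdots$ of length $j$. Thus $a_0=1$. Fix $\delta>0$, put $\lambda=2/\delta$, and define
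$$q(x)=\sum_{j=0}^{2k}(-1)^{j+1}\lambda^ja_j.$$
Except with probability $(2k+1)\delta$, the point $u(x)$ is at least $\delta$ past the start of its run. Assume this, and call $j$ *wrong* if $(-1)^{j+1}\ne c(x)$.

For a wrong $j<2k$, the $j$th coefficient is constant along the run and is the derivative of the next one. Hence $a_{j+1}\ge\delta a_j$. If $j=2k$ is wrong, then $a_{2k}=0$, since otherwise there would be $k+1$ positive runs. So the terms of $q$ with the correct sign have at least twice the weight of the others. The total weight is at least 1, and therefore $c(x)q(x)\ge1/3$.

Let $Z=\sum_j\lambda^j$. Each learner picks $j$ with probability $\lambda^j/Z$. If $j=0$, it outputs $-$ everywhere. If $j>0$ and it sees the alternating word of length $j$, it outputs $(-1)^{j+1}$ on $[z_j,\infty)$. In all other cases its output is a fair coin. Its mean output at $x$ is $q(x)/Z$. By Chebyshev's inequality, the majority has risk at most $(2k+1)\delta+9Z^2/N$. QED

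## 4. FUSION BY VOTING

We first show that an adversary can force any learners to use only the order of their examples. For words with $|\alpha|+|\beta|=m$, put
$$p_{\alpha\beta}(y,u)=m!\,\langle\gamma(u),\alpha\rangle\,\langle\gamma(u)^{-1}\gamma(1),\beta\rangle.\tag{4.1}$$
This is the probability that $m$ uniform points, once sorted, spell $\alpha$ to the left of $u$ and $\beta$ to the right. These probabilities sum to 1.

**Lemma 2.** *Given $\phi(x,S)\in[0,1]^K$ and $\eta>0$, there are vectors $\psi_{\alpha\beta}\in[0,1]^K$ with the following property. For every $k$-pattern $y$ there are $c\in I_k$, a distribution $P$, and a map $u\mapsto x(u)$ carrying the uniform distribution to $P$, such that*

*(i) $c(x(u))=y(u)$ outside a set of measure at most $\eta$;*

*(ii) $\|E_S\,\phi(x(u),S)-\sum p_{\alpha\beta}(y,u)\psi_{\alpha\beta}\|\le\eta$ for every $u$.*

**Proof:** Average $\phi$ over the orderings of the sample, which does not change its expectation. Color each $(m+1)$-set of positive integers by a table of values of $\phi$, rounded to within $\eta/2$. The table covers every choice of one element as the query and of labels for the other elements. There are finitely many colors, so Ramsey's theorem gives an infinite homogeneous set $x_1<x_2<\cdots$. Let $\psi$ be its table.

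Take $x(u)=x_{\lceil nu\rceil}$, and choose $c\in I_k$ with $c(x_i)=y(i/n)$ for $i\le n$. Generate the sample by applying $x(\cdot)$ to $m$ uniform points. With probability $1-O(m(m+k)/n)$, the examples and the query are distinct and the examples carry the labels given by $y$. Both claims follow for large $n$. QED

**Theorem 2.** *If $m\le2k-1$, all votes have risk on $I_k$ at least a positive constant independent of $N$.*

**Proof:** We begin with a fact about a centered sum $Z$ of independent Bernoulli variables:
$$\mathrm{Prob}[Z<1/4]\ge1/140,\qquad \mathrm{Prob}[Z>-1/4]\ge1/140.\tag{4.2}$$
If the variance $v$ is at most $1/32$, use Chebyshev's inequality. Otherwise $EZ^4\le3v^2+v\le35v^2$. The Hölder and Cauchy-Schwarz inequalities give
$$v^3/EZ^4\le(E|Z|)^2\le4v\,\mathrm{Prob}[Z>0],$$
and the same holds for $-Z$. This proves (4.2).

Consider a vote with threshold $r$ and risk at most $\epsilon$. Let $\phi(x,S)$ be the average over learners of the probability of output $+$ at $x$ on sample $S$. Apply Lemma 2 with $\eta\le\min\{\epsilon,1/(4N)\}$, and put
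$$q_{\alpha\beta}=N\psi_{\alpha\beta}-r+\tfrac12,\qquad q(y,u)=\sum q_{\alpha\beta}\,p_{\alpha\beta}(y,u).$$
If $q(y,u)\le0$, the expected number of positive outputs at $x(u)$ is at most $r-1/4$. If $q(y,u)\ge0$, it is at least $r-3/4$. By (4.2), for every $k$-pattern the set of $u$ with $y(u)q(y,u)\le0$ has measure at most $141\epsilon$.

Suppose that $\epsilon$ can be arbitrarily small. For $\epsilon<1/141$ the vector $(q_{\alpha\beta})$ is nonzero. Normalize these vectors and pass to a subsequence converging to some $q^*\ne0$. For every $k$-pattern, $y(u)q^*(y,u)\ge0$ almost everywhere. By continuity in $u$, we have $q^*(y,u)=0$ wherever $y$ changes sign.

Fix $\alpha,\beta$ with $|\alpha|+|\beta|=m$. If $\alpha$ ends in $+$, insert $+-$ between them. The resulting word has at most $\lceil|\alpha|/2\rceil+\lceil|\beta|/2\rceil\le k$ positive runs. Otherwise insert $-+$, which gives at most $\lfloor|\alpha|/2\rfloor+\lfloor|\beta|/2\rfloor+1\le k$ positive runs.

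Turn this word into a pattern by giving each letter a length, and put $u$ between the two inserted letters. Let their lengths tend to zero while the other lengths tend to $t_1,\dots,t_m$. Then $q^*(y,u)$ tends to a homogeneous polynomial of degree $m$ in $t$. It vanishes on the simplex, and hence identically. Its coefficient of $t_1\cdots t_m$ is $m!\,q^*_{\alpha\beta}$. Thus $q^*=0$, a contradiction. QED

## 5. FUSION BY POLYNOMIAL TESTS

The last proof rests on the absence of linear relations among the probabilities (4.1) at the points where a pattern changes sign. A general fuser can also use polynomial relations, and these appear at a much smaller sample size.

We use the following standard facts [3,19].

- The Lie algebra $\mathfrak g$ generated by $e_+,e_-$ in the truncated algebra is graded by word length. Its dimension is
$$D_m=\sum_{j=1}^m\frac1j\sum_{i\mid j}\mu(i)2^{j/i},$$
where $\mu$ is the Möbius function.
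- The set $G=\exp\mathfrak g$ is a connected Lie group with Lie algebra $\mathfrak g$, and it contains all signatures. The maps $\exp$ and $\log$ are mutually inverse polynomial maps.

A homogeneous basis of $\mathfrak g$ thus gives $D_m$ coordinates on $G$. Give each coordinate the degree of its basis element; degrees of polynomials on $G$ refer to this grading. The dilations $e_\pm\mapsto\lambda e_\pm$, $\lambda>0$, are automorphisms, so multiplication and inversion respect the grading. Define vector fields by
$$E_bf(g)=\frac{d}{dt}f(g\exp(te_b))\Big|_{t=0}.$$
Each lowers the degree by one. Together with their iterated brackets they span every tangent space. Hence only constants are annihilated by both.

### 5.1 THE FUSER

**Theorem 3.** *If $D_m>k$, there is an integer $L$ such that $I_k$ has passive systems with risk $O(N^{-1/(2L+1)})$. Here $L$ and the implied constant depend only on $m$ and $k$. Every hypothesis used is a half-line, the whole line, or empty.*

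**Proof:** *Step 1: a polynomial relation.* Consider the product
$$\exp(t_1e_-)\exp(t_2e_+)\cdots$$
of $k$ alternating factors. Its $D_m$ coordinates are homogeneous polynomials in $k<D_m$ variables, so they are algebraically dependent. Taking a homogeneous component of a relation gives a nonzero homogeneous polynomial $f^{\rm left}$ on $G$ that vanishes on all these products. Likewise, some nonzero homogeneous $f^{\rm right}$ vanishes on all products of $k$ alternating factors ending with $e_-$. Define
$$f_0(g,z)=f^{\rm left}(g)\,f^{\rm right}(g^{-1}z).$$
Let $u$ lie in run $j$ of a $k$-pattern, and take $(g,z)=(\gamma(u),\gamma(1))$. The first factor vanishes if $j\le k$, and the second vanishes if $j\ge k+2$. Therefore
$$f_0(\gamma(u),\gamma(1))\ne0\quad\Longrightarrow\quad y(u)=(-1)^{k+1}.\tag{5.1}$$

*Step 2: a chain of derivatives.* The polynomial $f_0$ is homogeneous in $(g,z)$, say of degree $L$. The polynomial $f_0(g,1)=f^{\rm left}(g)f^{\rm right}(g^{-1})$ is nonzero and has degree $L$. We can therefore choose signs $b_1,\dots,b_L$, one at a time, so that
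$$f_j=E_{b_j}f_{j-1}$$
is never identically zero at $z=1$. The derivatives act on $g$. The last polynomial $f_L$ has degree zero, so it is a nonzero constant. Scale $f_0$ to make $f_L=1$. Using the polynomial map $\log$, express each $f_j$ as a polynomial in the word coefficients of $g$ and $z$.

*Step 3: the learners.* For each nonempty word $\alpha$ of length $j\le m$, use two groups of learners. A learner that does not see $\alpha$ outputs the empty set. One that sees $\alpha$ outputs $[z_j,\infty)$ in the first group, and the whole line in the second. By (3.1), the frequencies of positive outputs give estimates $\hat g$ of $\gamma(u(x))$ and $\hat z$ of $\gamma(1)$.

For each sign $b$, use one more group. Its learners output $(z_1,\infty)$ if their first label is $b$, and the empty set otherwise. Subtracting its frequency from $\langle\hat g,b\rangle$ gives an estimate $\hat a_b$ of $P(\{x\})\mathbf 1[c(x)=b]$.

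Fix $0<\delta<1$ and put $\eta=c_0\delta^L$, where $c_0>0$ is a small constant. Give each group $\lceil1/(\delta\eta^2)\rceil$ learners. Then $N=O(\delta^{-2L-1})$. By Chebyshev's inequality, all frequencies are within $\eta$ of their means except with probability $O(\delta)$. Assume that they are.

*Step 4: the rule.* The fuser proceeds as follows.

1. If $\hat a_b>2\eta$ for some $b$, answer $b$.
2. Otherwise find the least $j$ with $|f_j(\hat g,\hat z)|\ge\delta^{L-j}/2$. It exists because $f_L=1$.
3. Answer $(-1)^{k+1}$ if $j=0$, and $-b_j$ if $j\ge1$.

An answer given in the first line is correct. If none is given, then $P(\{x\})\le4\eta$, so $\hat g$ is within $5\eta$ of $\gamma(U)$. Put $F_j(u)=f_j(\gamma(u),\gamma(1))$. Polynomials are Lipschitz on the unit cube, so for sufficiently small $c_0$,
$$|f_j(\hat g,\hat z)-F_j(U)|\le\delta^L/4\quad\text{for every }j.$$
If the selected index is zero, then $F_0(U)\ne0$, and the answer is correct by (5.1).

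Suppose the selected index is $j\ge1$ and the answer is wrong. Then $U$ lies in a run with label $b_j$. On that run $F_{j-1}$ is a polynomial in $u$ of degree at most $L$, and its derivative is $F_j$. The choice of $j$ gives
$$|F_{j-1}(U)|\le\delta^{L-j+1},\qquad |F_{j-1}'(U)|\ge\delta^{L-j}/4.$$
On an interval where $F_{j-1}$ is monotone, these two conditions hold on a set of measure at most $8\delta$. Each run splits into at most $L$ such intervals. Summing over runs and indices bounds the probability of this kind of error by $8(2k+1)L^2\delta$. Hence the risk is $O(\delta)$, uniformly in $c$ and $P$. QED

The fuser does not invert a signature. Indeed, there are complementary patterns with only $m+1$ runs whose signatures agree through degree $m$ [21,22]. The proof works because a random query is unlikely to lie near a root of one of the polynomials $F_j$ where that polynomial has a large derivative.

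**Example 5.1.** *Boolean combinations.* Consider any Boolean function of $s$ dyadic cubes of $[0,1)^n$, of arbitrary sizes. Map each point to the line by interleaving the binary digits of its coordinates and reading them in base 3. Each cube is the preimage of an interval, so the concept is the preimage of a member of $I_{s+1}$. Thus $\log_2s+\log_2\log_2s+O(1)$ examples per learner suffice for arbitrarily small risk, in every dimension $n$.

### 5.2 OPTIMALITY

**Theorem 4.** *If $D_m\le k$, every closed system has risk on $I_k$ at least a positive constant depending only on $m$.*

**Proof:** Write $D=D_m$. We first find an open subset of $G$ consisting of signatures with $D$ runs, by Krener's argument [12].

Suppose that $(t_1,\dots,t_j)\mapsto\exp(t_1e_{b_1})\cdots\exp(t_je_{b_j})$ embeds an open set of positive times as a submanifold, where $j<D$. The fields $E_+,E_-$ cannot both be tangent to it everywhere, since all their brackets would then be tangent too. Append a factor for a field that is not tangent at some point. The new map has rank $j+1$ there when $t_{j+1}=0$, and hence also for small $t_{j+1}>0$. Starting at $j=1$, we reach rank $D$. Consecutive signs must differ, since otherwise the rank would drop.

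We obtain a nonempty open set $\Omega$ of products of $D$ alternating factors with positive times, ending with some sign $b_D$. Exchanging the two letters if necessary, we also obtain such a set $\Omega'$ whose products begin with $-b_D$. Choose $z\in\Omega\Omega'$, and dilate both sets so that the total time of $z$ is 1. Total time is well defined, being the sum of the two coefficients of degree one. The set
$$O=\{g\in\Omega:g^{-1}z\in\Omega'\}$$
is open and nonempty.

Choose nonempty open sets $V',V$ with compact closures, $\overline{V'}\subset V$ and $\overline V\subset O$. Choose $\lambda>0$ so that, for both signs $b$ and all $t\in[0,\lambda]$,
$$V\exp(te_b)\subset O,\qquad V'\exp(-te_b)\subset V.$$
These choices depend only on $m$.

For $g\in V$ and either sign $b$, we can write $z=g\exp(\lambda e_b)h$ with $h\in\Omega'$. The middle factor merges with one of its neighbors. So this factorization describes a pattern with $2D$ alternating runs, of which $D\le k$ are positive. Along a stretch with label $b$, its signature passes through $g\exp(te_b)$ for $0\le t\le\lambda$.

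Now take a closed system with risk at most $\epsilon$. Apply Lemmas 1 and 2, with $\eta\le\epsilon$ so small that $\Lambda$ changes by at most $\epsilon$ over distance $\eta$ in the unit cube. Let $F(g)$ be the number
$$\Lambda\Big(\sum m!\,\langle g,\alpha\rangle\langle g^{-1}z,\beta\rangle\,\psi_{\alpha\beta}\Big)$$
clipped to $[0,1]$. Put $r_+=1-F$ and $r_-=F$. Every $k$-pattern with $\gamma(1)=z$ satisfies $\int_0^1r_{y(u)}(\gamma(u))\,du\le3\epsilon$. In particular,
$$\int_0^\lambda r_b(g\exp(te_b))\,dt\le3\epsilon\qquad(g\in V,\ b=\pm).$$
Integrate over $V$ with respect to right Haar measure, denoted by $|\cdot|$. Since $V\exp(te_b)\supset V'$, we get $\lambda\int_{V'}r_b\le3\epsilon|V|$. Adding the two signs and using $r_++r_-=1$ gives $\epsilon\ge\lambda|V'|/(6|V|)$. QED

## 6. FUSION IN THE WORST CASE

Theorems 2 and 3 show that a lower bound for votes need not extend to other fusers. We now construct a class on which a bound holds for all of them.

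### 6.1 THE CLASS

The domain consists of all finite sets of positive integers. For $T=\{t_0<\dots<t_{2w-2}\}$, define its *windows*
$$T[i]=\{t_i,\dots,t_{i+w-1}\},\qquad0\le i<w.$$
They all contain $t_{w-1}$. We call $i$ the *offset*. Let $\nu(i)$ be the largest $j$ for which $j!$ divides $i$, with $\nu(0)=\infty$. For $\ell\ge1$, put
$$c_{T,\ell}(T[i])=(-1)^{\min\{\ell,\nu(i)\}},$$
and give all other sets the label $-$. Let $C^*$ consist of these concepts for all $w$, $T$ and $\ell$. Labelling by the parity of a depth is reminiscent of Beigel's ODD-MAX-BIT function [5]. The windows serve to hide absolute offsets from the learners.

**Lemma 3.** *The VC dimension of $C^*$ is at most 11.*

**Proof:** A shattered set of size $n$ is entirely positive under some concept. It therefore consists of windows $T_0[i_1],\dots,T_0[i_n]$ with $i_1<\dots<i_n$.

Suppose two of these are also windows of $T$. They overlap, so their union is consecutive in both $T_0$ and $T$. Every window between them is then a window of $T$, and all the offsets are shifted by the same integer $v$. Thus a nonempty trace of $c_{T,\ell}$ is the intersection of an interval of indices with a set
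$$\{a:\min\{\ell,\nu(i_a-v)\}\text{ is even}\}.\tag{6.1}$$

Let $e$ be the largest of these minima, and let $Z=\{a:e!\mid i_a-v\}$. For $a\notin Z$ and $b\in Z$ we have $\nu(i_a-v)=\nu(i_a-i_b)<e$. Hence $Z$ and the parity of $e$ determine (6.1). Residue classes modulo factorials are nested or disjoint, so there are at most $2n-1$ possible sets $Z$. It follows that
$$2^n\le1+\frac{n(n+1)}2(4n-2),$$
which fails for $n=12$. QED

### 6.2 THE LOWER BOUND

Put $\omega_n=(-1)^{\lfloor\sqrt n\rfloor}$ for $n\ge0$. For weights $s_0,s_1,\dots$, positive integers $r_1,\dots,r_j$, and signs $\beta_1,\dots,\beta_j$, define
$$M(r,\beta)=\sum_{n_1<\dots<n_j}\ \prod_{i=1}^js_{n_i}^{r_i}\,\mathbf 1[\omega_{n_i}=\beta_i].$$
Lemma A.1 supplies a probability vector with $s_0\ge1/(9m^2)$ and
$$M(r,\beta)=M(r,-\beta)\quad\text{whenever }r_1+\dots+r_j\le m.\tag{6.2}$$
In words, suppose an observer draws $m$ indices from $s$ and learns their order, their ties and their signs. Reversing every sign leaves the distribution of this observation unchanged.

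**Lemma 4.** *For every closed system with $m$ examples per learner, there are $c\in C^*$ and a mixture $P=s_0P_0+(1-s_0)P_1$, with $s_0\ge1/(9m^2)$, such that the system trained on $P$ errs with probability at least $0.4$ on a query drawn from $P_0$.*

**Proof:** Take $K,\phi,\Lambda$ from Lemma 1 and the weights from Lemma A.1. Choose $0<\eta<1$ so that $\Lambda$ changes by at most $0.1$ over distance $(2m+3)\eta$ in the unit cube. Choose integers $A\ge m/\eta$ and $n_0\ge m$ with $\sum_{n\ge n_0}s_n\le\eta$. Let $J$ be a large integer, specified in Step 2, and put $w=A\,(2J+2)!$.

*Step 1: only differences of offsets matter.* The windows $T[i],T[i_1],\dots,T[i_m]$ are determined by their union and the differences $i_a-i$. The union has between $w$ and $2w-1$ elements. Color each set of such a size by the table of values of $\phi$, rounded to within $\eta$, for all compatible difference vectors and all labels. Apply the infinite Ramsey theorem to each size in turn, and choose $T$ inside the resulting homogeneous set. There is then a function $\psi$ with values in $[0,1]^K$ such that
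$$\big\|\phi\big(T[i],(T[i_a],y_a)_{a\le m}\big)-\psi\big((i_a-i,y_a)_{a\le m}\big)\big\|\le\eta.\tag{6.3}$$

*Step 2: only the order of depths matters.* For an integer $p\in[1/\eta,J]$ and a sign $b$, let $\ell(p,b)$ be the element $\ell$ of $\{2p,2p+1\}$ with $(-1)^\ell=b$. Let $\mu_{p,b}$ be uniform on the multiples of $\ell(p,b)!$ in $[0,w)$.

Given $p_1>\dots>p_j$, a surjection $\pi:\{1,\dots,m\}\to\{1,\dots,j\}$, and signs $\beta_1,\dots,\beta_j$, define
$$\Psi(i;p,\pi,\beta)=E\,\psi\big((i_a-i,\beta_{\pi(a)})_{a\le m}\big),$$
where the $i_a$ are independent with laws $\mu_{p_{\pi(a)},\beta_{\pi(a)}}$.

Color $\{p_1,\dots,p_j\}$, for $j\le m$, by the values $\Psi(gw/A;p,\pi,\beta)$ rounded to within $\eta$, for all $\pi$, $\beta$ and $g\in\{0,\dots,A-1\}$. The number of colors is bounded independently of $J$, $w$ and $T$. By the finite Ramsey theorem, $J$ can therefore be chosen in advance so that there is a set $q_0>\dots>q_{n_0-1}$ homogeneous for every size $j\le m$. Denote its rounded values by $\chi(g,\pi,\beta)\in[0,1]^K$.

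*Step 3: two targets.* For each sign $b$, let $c^b=c_{T,\ell(q_0,b)}$. To draw from $P^b$, first choose $n$ with probability $s_n$. If $n<n_0$, return $T[i]$ with $i\sim\mu_{q_n,b\omega_n}$. Otherwise return the empty set. Let $P_0^b$ be the component $n=0$. All its points have label $b$ under $c^b$.

Fix $x=T[i]$ in the support of $P_0^b$, and put $g=\lfloor iA/w\rfloor$. Under $(c^b,P^b)$, we claim that $E_S\,\phi(x,S)$ is within $(2m+3)\eta$ of
$$\sigma_g^b=\sum_{\pi,\beta}\chi(g,\pi,\beta)\,M(r(\pi),b\beta),$$
where $r(\pi)$ lists the sizes of the fibers of $\pi$. This sum is the expectation of $\chi$ over the order, ties and signs of the $m$ component indices. The differences between the two expectations are as follows.

- Some component index is at least $n_0$ with probability at most $m\eta$.
- An example from component $n<n_0$ has label $b\omega_n$ unless its offset is divisible by $(\ell(q_n,b\omega_n)+1)!$. This has probability at most $\eta$ per example, and contributes $m\eta$.
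- Replacing $\phi$ by $\psi$ contributes $\eta$, by (6.3).
- Both $i$ and $gw/A$ are multiples of every factorial defining the components. They differ by less than $w/A$. Exchanging them changes the law of the difference vector by at most $m/A\le\eta$ in total variation.
- Replacing $\Psi$ by $\chi$ contributes $\eta$.

This proves the claim.

*Step 4: comparison.* By (6.2), $\sigma_g^+=\sigma_g^-$. Call this point $\sigma_g$, and let $\theta$ be the average of $\Lambda(\sigma_g)$ over $g$. Under either $P_0^b$, the index $g$ is uniform. So the error on $P_0^+$ is at least $1-\theta-0.1$, and the error on $P_0^-$ is at least $\theta-0.1$. One of these is at least $0.4$. QED

**Theorem 5.** *For all $m,N\ge1$, every closed system has risk on $C^*$ at least*
$$\frac1{200\,m\min\{m,\lceil\log_2N\rceil+2\}}.$$

**Proof:** Put $\kappa=\lceil\log_2N\rceil+2$. If $m\le\kappa$, Lemma 4 gives risk at least $0.4/(9m^2)$, which suffices.

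Otherwise put $\rho=\kappa/(6m)$, and form a new system with $\kappa$ examples per learner. Each learner privately fills $m$ slots. A slot receives the next unused example with probability $\rho$, and otherwise receives the empty set with label $-$. The empty set is also used if the examples run out. The original protocol is then executed.

The probability that some learner runs out is at most
$$N\binom m{\kappa+1}\rho^{\kappa+1}\le N(e/6)^{\kappa+1}\le1/8.$$
Apply Lemma 4 to the new system, obtaining $c$, $P$ and $P_0$. Unless a learner runs out, this system behaves exactly like the original one trained on $\rho P+(1-\rho)\delta_\emptyset$. The original system therefore has risk at least
$$\frac{\rho}{9\kappa^2}\Big(0.4-\frac18\Big)>\frac1{200\,m\kappa}.$$
QED

In particular, risk $\epsilon$ on $C^*$ requires $\Omega(\epsilon^{-1/2})$ examples per learner, however many learners take part. Appendix B shows that the order in Theorem 5 cannot be raised for any class of fixed VC dimension.

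## 7. CONCLUSIONS

For unions of $k$ intervals, a vote needs exactly as many examples per learner as the VC dimension. A fuser based on polynomial relations needs only logarithmically many, and the exact number is determined by counting Lyndon words. Interaction and longer messages do not lower this number. For the class $C^*$, by contrast, no closed fuser improves on a vote by more than a constant factor.

Several questions remain open. We have not optimized the number of learners in Theorem 3, and the exponent $L$ may be very large. Theorem 5 settles the worst-case dependence on $m$ and $N$, but not on the VC dimension. Our lower bounds do not cover an unlimited common random string. Finally, we do not know whether a fixed number of examples per learner suffices for halfspaces in the plane.

## APPENDIX A

The cancellation below is modelled on the proof of Yang and Liu [22] for Uhrig's sequence. Their identity concerns iterated integrals, in which ties have measure zero. We need an identity that also accounts for ties of every multiplicity.

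**Lemma A.1.** *For every $m\ge1$ there is a probability vector $(s_n)_{n\ge0}$ with $s_0\ge1/(9m^2)$ that satisfies (6.2).*

**Proof:** Put $a=1/(2m)$ and consider the entire function
$$s(z)=\Big(\frac{\sin(a\sqrt z)}{a\sqrt z}\Big)^4.$$
We have $s(0)=1$ and
$$\sum_{n\ge0}s(n)\le1+\int_0^\infty\min\{1,(a^2t)^{-2}\}\,dt=1+8m^2.$$
Take $s_n$ proportional to $s(n)$. Since (6.2) is homogeneous, it suffices to prove it for the unnormalized weights.

Work with noncommuting letters $A_{r,\pm}$ of degree $r$, and discard terms of total degree above $m$. Put
$$g_\pm(t)=1+\sum_{r=1}^mt^rA_{r,\pm},\qquad \Gamma_\pm=\prod_{n\ge0}g_{\pm\omega_n}(s(n)).$$
All products are in increasing order of the index. The coefficient of $A_{r_1,\beta_1}\cdots A_{r_j,\beta_j}$ in $\Gamma_\pm$ is $M(r,\pm\beta)$. We must show that $\Gamma_+=\Gamma_-$.

Call an algebra-valued function of $u$ *admissible* if it has no term of degree zero, and each coefficient of degree $r$ is entire, is $O(e^{4ar|\mathrm{Im}\,u|})$ on the complex plane, and is $O((1+u^2)^{-1})$ on the real line. Linear combinations and products of admissible functions are admissible. The functions $1+F$ with $F$ admissible form a group, since inversion is given by a finite geometric series.

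Define the even functions
$$V_\pm(u)=\prod_{n\ge0}g_\pm(s(u^2+n)).$$
For a constant $C_a$ we have $|s(z)|\le C_ae^{4a|\mathrm{Im}\sqrt z|}(1+|z|)^{-2}$. Also $|\mathrm{Im}\sqrt{u^2+n}|\le|\mathrm{Im}\,u|$, because $2(\mathrm{Im}\sqrt z)^2=|z|-\mathrm{Re}\,z$. The sum $\sum_n(1+|u^2+n|)^{-2}$ converges locally uniformly, is bounded on the plane, and is $O((1+u^2)^{-1})$ on the real line. Hence $V_\pm-1$ is admissible.

Put $R(u)=V_+(u)^{-1}V_-(u)$. For an integer $u\ge0$, the product of $g_\pm(s(n))$ over $u^2\le n<(u+1)^2$ equals $V_\pm(u)V_\pm(u+1)^{-1}$. Consequently,
$$\Gamma_+=V_+(0)R(1)R(2)^{-1}R(3)\cdots,\qquad \Gamma_-=V_-(0)R(1)^{-1}R(2)R(3)^{-1}\cdots.$$
Let $Y=\Gamma_+^{-1}\Gamma_-$. Since $R$ is even,
$$Y=\prod_{u\in\mathbb Z}R(u)^{(-1)^u},\qquad Y^{-1}=\prod_{u\in\mathbb Z}R(u)^{-(-1)^u}.$$

Write $R^{\pm1}=1+B\pm B'$, with $B$ and $B'$ admissible, and expand both products. All sums converge absolutely. Only terms with an odd number of factors $B'$ survive in $Y-Y^{-1}$. Group these terms by their sequence of factors and the gaps between their indices. Each group has the form
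$$\pm2\sum_{u\in\mathbb Z}(-1)^uH(u),$$
where $H$ is a product of integer translates of $B$ and $B'$.

Every coefficient of $H$ decays quadratically and has exponential type at most $4am=2$. By the Paley-Wiener theorem, its Fourier transform is supported in $[-2,2]$. By Poisson summation, the alternating sum equals the sum of that transform over the odd multiples of $\pi$, which is zero.

Thus $Y=Y^{-1}$, so $(Y-1)(Y+1)=0$. The factor $Y+1$ has constant term 2 and is invertible. Hence $Y=1$. QED

## APPENDIX B

This appendix serves only to show that Theorem 5 is sharp. The idea of boosting with amplified searches for counterexamples comes from the quantum learner of Salmon, Strelchuk and Gur [20]. We replace each search by a polynomial, as in [4], and realize it by a signed mixture, as in [15]. The counting of mistakes and the conditioning on error regions follow [10,11]. Implied constants here may depend on $d$.

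**Proposition B.1.** *For every class of VC dimension at most $d$ and all $m,N\ge1$, some vote has risk $O(1/(m\min\{m,\log_22N\}))$.*

**Proof:** Fix integers $0\le s\le R$. Put $a=16^s$, $b=256^{R-s}$ and $\epsilon=256^{-R}=1/(a^2b)$. For $1\le i\le R$, put
$$a_i=16^{\max\{s-i,0\}},\qquad b_i=256^{R-\max\{i,s\}}.$$
Then $a_i^2b_i=256^{R-i}$ and $a_ib_i\le ab/16^i$.

*Searches.* Let $G$ be a set whose membership can be tested on a labelled example. Let $t=\sin^2\theta$ be the probability that a block of $b_i$ examples meets $G$. An *ideal search at level $i$* returns an example from $P(\cdot\mid G)$ with probability
$$A(t)=1-\Big(\frac{\sin((a_i+1)\theta)}{(a_i+1)\sin\theta}\Big)^2,$$
and otherwise returns nothing. We have $1-A(t)\le1/((a_i+1)^2t)$ and $t\ge\min\{1,b_iP(G)\}/2$. So it succeeds with probability at least $1/2$ if $P(G)\ge4\cdot256^i\epsilon$.

The multiple-angle formula gives
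$$A(t)=\sum_{j=0}^{a_i}w_j\binom{a_i}jt^j(1-t)^{a_i-j},\qquad w_0=0,\quad|w_j|\le B_i:=4^{a_i}.$$
Define two real searches $K^+$ and $K^-$. Each reads $a_i$ fresh blocks. If $j$ blocks meet $G$, it returns the first example in $G$ with probability $\max\{w_j,0\}/(B_i+1)$ or $\max\{-w_j,0\}/B_i$, respectively. The law of the ideal search is $(B_i+1)K^+-B_iK^-$. For $i\ge s$ we have $A(t)=t$, and we perform the ideal search directly with one block.

*An ideal learner.* Choose concepts $h_1,\dots,h_J$ in turn, where $J=2^{R+2}$, each consistent with all examples returned so far. Let $G_i(j)$ be the set on which at least $2(2^{R-i}-1)$ of $h_1,\dots,h_j$ err. Before choosing $h_{j+1}$, for every $i\ge1$ with $2^{R-i}\mid j$, make $C_1d\,4^i$ searches for $G_i(j)$ at level $i$. Output the majority of the $J$ concepts, which errs only on $G_0(J)$.

Put $\mu_i=E\,P(G_i(J))$, so $\mu_R=1$. The expected uniform deviation of empirical errors on $n$ examples is at most an absolute constant times $\sqrt{d/n}$ [8]. Choose the integer $C_1$ large. Then, whenever $P(G_i(j))\ge4\cdot256^i\epsilon$, the worst conditional error on $G_i(j)$ of a concept consistent with the searches has expectation at most $2^{-i-12}$.

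A point of $G_{i-1}(J)$ suffers at least $2\cdot2^{R-i}$ mistakes after entering $G_i$. At least half of these follow the next searches at level $i$. Summing over rounds gives
$$\mu_{i-1}\le2^{i+2}\big(2^{-i-12}\mu_i+4\cdot256^i\epsilon\big).$$
Downward induction yields $\mu_i\le2^{14}512^i\epsilon$. Thus the ideal learner has expected error $O(\epsilon)$. If the searches at levels $i<s$ are replaced by real ones, the bound on $\mu_s$ remains valid. Since $G_0(J)\subset G_s(J)$, the expected error is then $O(a^3\epsilon)$.

*The vote.* Expand every search at a level $i<s$ into its two real searches, and collect terms by sign. The ideal output law becomes
$$\tfrac{W+1}2\,\mathcal L^+-\tfrac{W-1}2\,\mathcal L^-.$$
Here $W$ is the product of $2B_i+1$ over these searches, so it is odd and $W=2^{O(a)}$. The $\mathcal L^\pm$ are output laws of real randomized learners. Each has expected error $O(a^3\epsilon)$ and uses $O(\sum_i8^ia_ib_i)=O(ab)$ examples.

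Put $n=Wa^3$. Take the majority of $n(W+1)/2$ copies of $\mathcal L^+$ and $n(W-1)/2$ negated copies of $\mathcal L^-$. Let $p$, $p_+$ and $p_-$ be the error probabilities at $x$ of the ideal learner, $\mathcal L^+$ and $\mathcal L^-$. The sum of the outputs, multiplied by $c(x)$, has mean $n(1-2p)$ and variance at most $4nW(p_++p_-)$. Applying Chebyshev's inequality when $p\le1/4$, the error at $x$ is at most
$$4p+16W(p_++p_-)/n.$$
Its average is $O(\epsilon)$.

This vote uses $W^2a^3=2^{O(a)}$ learners, and just one if $s=0$. Unused learners output $-$. Choose $a$ of order $\min\{m,\log_22N\}$ and $b$ of order $m/a$, small enough to meet both budgets. This is possible unless $m=O(1)$, in which case the claim is trivial. QED
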